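# Minimax Sample Complexity of Reward-Free RL with Arbitrary Kernels and Two-Layer Networks: Single-Agent MDP and Markov Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for reward-free reinforcement learning (RL) with kernel function approximation deteriorate without limit as the kernel's eigenvalues decay more slowly. We determine the correct rate for finite action sets. In the model of Qiu, Ye, Wang and Yang (2021), with horizon $H$, $A$ actions and norm bound $R$, we show that $\widetilde O(R^4AH^7/\varepsilon^4)$ episodes suffice for every bounded kernel. For fixed $R\ge2$ we prove a matching lower bound, so the minimax sample complexity is $\widetilde\Theta(AH^7/\varepsilon^4)$. The same rate is minimax optimal for zero-sum Markov games, where $A$ counts action pairs, and for two-layer ReLU networks with unrestricted width and input dimension. When the information gain grows as $n^\gamma$, we reduce the exponent of $1/\varepsilon$ from the known $2/(1-\gamma)$ to the optimal $2+2\gamma$. The results are statistical, and we do not claim computational efficiency.

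## 1 Introduction

In reward-free RL, an agent gathers data before it knows its task. A reward is revealed afterwards, and a near-optimal policy must be computed from the stored data alone. Large state spaces call for function approximation, and the number of exploration episodes then depends on the function class.

Qiu et al. (2021) gave the first guarantees with kernel and neural approximation, for both Markov decision processes (MDPs) and zero-sum Markov games. After $K$ episodes of length $H$, their error is $\widetilde O(\beta H^2\sqrt{\Gamma(K)/K})$. Here $\Gamma$ is the maximal information gain, and $\beta^2/H^2$ must exceed both $\Gamma(K)$ and a log-covering number. This yields $\widetilde O(H^6/\varepsilon^2)$ episodes under exponential eigenvalue decay, but is vacuous once $\Gamma(K)\ge\sqrt K$. Under polynomial decay, where $\Gamma(n)=\widetilde O(n^\gamma)$, Kayal et al. (2025) obtain $\widetilde O(H(H^3/\varepsilon)^{2/(1-\gamma)})$. For the ReLU neural tangent kernel (NTK) in $\mathbb R^d$, that exponent of $1/\varepsilon$ is $2d$. This leads to the following question:

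> *How many episodes does reward-free RL require when nothing is assumed about the spectrum of the kernel or the input dimension of the network?*

There are two obstacles. The elliptical potential argument gives nothing when $\Gamma(K)$ is of order $K$. Also, converting a least-squares guarantee into a value guarantee loses polynomial factors. We address the first with an inequality for occupancy measures, and the second with a regression rule that controls errors of each magnitude separately.

**Contributions.** For finite action sets, we prove the upper bound $\widetilde O(R^4AH^7/\varepsilon^4)$ for every bounded kernel and every $\varepsilon\le H$. For fixed $R\ge2$ and $\varepsilon\le H/1536$, it is optimal jointly in $A$, $H$ and $\varepsilon$. The exponent of $R$ cannot be lowered either. We obtain the same minimax rate for zero-sum games and for two-layer networks, including networks outside the NTK regime. We also give kernel-dependent bounds. The table omits logarithms and the dependence on $R$ and $A$.

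| Kernel | Kayal et al. (2025) | Our upper bound | Our lower bound |
|---|---|---|---|
| Arbitrary | none | $H^7/\varepsilon^4$ | $H^7/\varepsilon^4$ |
| $\Gamma(n)\approx n^\gamma$, $\frac12\le\gamma<1$ | $H(H^3/\varepsilon)^{2/(1-\gamma)}$ | $H^{3+4\gamma}/\varepsilon^{2+2\gamma}$ | $H^{3+4\gamma}/\varepsilon^{2+2\gamma}$ |
| $\Gamma(n)\approx n^\gamma$, $0<\gamma<\frac12$ | $H(H^3/\varepsilon)^{2/(1-\gamma)}$ | $H^{4+2\gamma}/\varepsilon^{2+2\gamma}$ | $H^{3+4\gamma}/\varepsilon^{2+2\gamma}$ |
| ReLU NTK, fixed $d\ge2$ | $H^{6d+1}/\varepsilon^{2d}$ | $H^{7-4/d}/\varepsilon^{4-2/d}$ | not claimed |

Unlike the earlier bounds, ours are polynomial in $A$. Our lower bound shows that this is unavoidable for a guarantee covering all kernels. The earlier bounds can still be better when the kernel is very smooth and $A$ is large.

**Related Work.** Jin et al. (2020) formulated reward-free exploration for tabular MDPs. Bai and Jin (2020) and Liu et al. (2021) treated tabular games. For linear MDPs of dimension $\mathfrak d$, the bound $\widetilde O(H^6\mathfrak d^3/\varepsilon^2)$ of Wang et al. (2020) was improved by Wagenmaker et al. (2022), and then to $\widetilde O(H^4\mathfrak d^2/\varepsilon^2)$ by Hu et al. (2023). Zhang et al. (2024) handle classes of bounded generalized eluder dimension. For kernels, Vakili et al. (2024) and Kayal et al. (2025) state the exponent $2/(1-\gamma)$ and allow continuous actions. The bandit lower bound matching that exponent needs a growing number of actions, so it does not conflict with our results.

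Three works on related problems are close to ours. Long et al. (2022) obtain a dimension-free rate $\varepsilon^{-4}$ for kernels and two-layer networks, assuming a simulator and sampling distributions with bounded concentrability. Golowich et al. (2024) show that an $\ell_1$ norm bound and few actions permit exploration with only logarithmic dependence on the dimension. Hu and Simchi-Levi (2026) find the minimax regret for Sobolev kernels at fixed horizon, with observed rewards and bounded transition densities. Formally setting their action dimension to zero gives our exponent $2+2\gamma$. We treat arbitrary kernels without a density bound or observed rewards, and we determine the worst-case dependence on $H$ and $A$.

Our proofs use several known ideas. Using bonuses as exploration rewards follows Wang et al. (2020) and Qiu et al. (2021). Optimism over a confidence set follows Jin et al. (2021), and our potential argument refines the coverability argument of Xie et al. (2023). Testing a regression function only where it disagrees with a competitor is due to Amortila et al. (2024); we use a multiscale, variance-sensitive version. Covers are built from mistake bounds as in Ben-David et al. (2009) and Rakhlin et al. (2015). The first two steps of Lemma B.3 adapt the classical arguments behind the little Grothendieck theorem and Maurey's factorization theorem (see Pisier, 2012). The main lower bound uses the absorbing-state design of Zhou et al. (2021).

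## 2 Preliminaries

We write $x_+=\max\{x,0\}$. The notation $\widetilde O$ hides absolute constants and powers of $\log(2RAH/(\varepsilon\delta))$. All functions, suprema and selections are assumed measurable, which is automatic for countable state spaces.

### 2.1 Markov Decision Process

An episodic MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, unknown transitions $\mathbb P_h$, and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. Every episode starts at a fixed state $s_1$. For $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$, let
$$\mathbb P_hV(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s'),\qquad \mathbb V_hV=\mathbb P_h(V^2)-(\mathbb P_hV)^2 .$$
A Markov policy $\pi$ has value functions $V_h^\pi(s,r)$ and $Q_h^\pi(z,r)$. It is $\varepsilon$-suboptimal if $\max_{\pi'}V_1^{\pi'}(s_1,r)-V_1^\pi(s_1,r)\le\varepsilon$. A reward-free algorithm explores for $K$ episodes, then receives $r$ and returns a Markov policy.

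### 2.2 Zero-Sum Markov Game

A game also has a minimizing player with a finite action set $\mathcal B$, and then $z=(s,a,b)$. A pair of Markov policies $(\pi,\nu)$ is an $\varepsilon$-approximate Nash equilibrium (NE) if
$$\max_{\pi'}V_1^{\pi',\nu}(s_1,r)-\min_{\nu'}V_1^{\pi,\nu'}(s_1,r)\le\varepsilon .$$
An MDP is the case $|\mathcal B|=1$. Throughout, $A=|\mathcal A||\mathcal B|$.

### 2.3 Reproducing Kernel Hilbert Space

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a known kernel $\ker$ on $\mathcal Z$ with $\ker(z,z)\le1$. Its maximal information gain is
$$\Gamma(n)=\sup_{z_1,\dots,z_n\in\mathcal Z}\tfrac12\log\det\big(I+[\ker(z_i,z_j)]_{i,j\le n}\big).$$
Points may repeat, and non-integer arguments are rounded up. The function $\Gamma$ is nondecreasing. By Fischer's determinant inequality it is subadditive, so $\Gamma(n)\le\frac n2\log2$ for integer $n$.

### 2.4 Two-Layer Neural Network

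In the neural setting each $z$ is represented by a unit vector in $\mathbb R^d$. The activation $\mathrm{act}$ is 1-Lipschitz with $\mathrm{act}(0)=0$. We consider two classes.

The *NTK class* consists of the functions $\int\mathrm{act}'(\omega^\top z)\,z^\top\alpha(\omega)\,dp_0(\omega)$, where $p_0=N(0,I_d/d)$ and $\sup_\omega\|\alpha(\omega)\|\le R$. This is the class used by Qiu et al. (2021).

The *Barron class* consists of the functions $\int\mathrm{act}(\omega^\top z)\,d\tau(\omega)$, where $\tau$ is a signed measure on the unit ball with total variation at most $R$. It contains every network $\sum_jv_j\,\mathrm{act}(\omega_j^\top z)$ with $\sum_j|v_j|\le R$ and $\|\omega_j\|\le1$.

## 3 Single-Agent MDP Setting

We describe the algorithms first and then state their guarantees.

### 3.1 Kernel Function Approximation

The algorithms work with values divided by $H$. Given $R\ge1$, they use the class
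$$\mathcal F=\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le R,\ 0\le f\le1\}.$$

A *predictor* $E$ maps finite sequences in $\mathcal Z$ to $[0,1]$. It *$\eta$-tracks* $f$ on $z_1,\dots,z_n$ if $|E(z_1,\dots,z_i)-f(z_i)|\le\eta$ for all $i\le n$. A set of predictors is an *$(\eta,N)$-cover* if, on every sequence of length at most $N$, each $f\in\mathcal F$ is $\eta$-tracked by some member. Set
$$\theta=\frac{\varepsilon}{155H},\qquad t_0=\frac\theta H,\qquad\mathcal T=\{t_0,2t_0,4t_0,\dots\}\cap(0,1].$$
For each scale $t\in\mathcal T$, let $\mathcal C_t$ be the $(t/16,\,4AK^4)$-cover from Lemma A.2, and put
$$\lambda_t=\frac{\max\{\theta,t\}}{16},\qquad\beta_t=\log\frac{14H|\mathcal T||\mathcal C_t|^7}{\delta},\qquad m_t=\frac{2\beta_t}{t\lambda_t}.$$
Let $\mathcal D_h^n=\{(z_h^i,s_{h+1}^i)\}_{i\le n}$ be the step-$h$ data from the first $n$ episodes.

**Bonuses.** Define
$$U(p,q,w)=\big(|p-q|-\theta(w-q^2)_+\big)_+,\qquad\mathcal U=\{U(f_1,f_2,f_3):f_1,f_2,f_3\in\mathcal F\}.$$
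Thus $U(f,\mathbb P_hV,\mathbb P_h(V^2))=(|f-\mathbb P_hV|-\theta\,\mathbb V_hV)_+$ is the part of a regression error that cannot be charged to variance. A bonus $u\in\mathcal U$ is *admissible* on $\mathcal D_h^n$ if
$$\#\{i\le n:u(z_h^i)\ge5t\}\le m_t\quad\text{for all }t\in\mathcal T. \tag{1}$$

**Regression.** Take any three predictors in $\mathcal C_t$, with outputs $p_i,q_i,w_i$ on $(z_h^1,\dots,z_h^i)$. They define a *test at scale $t$*,
$$\psi_i=\operatorname{sign}(q_i-p_i)\,\mathbf 1\{U(p_i,q_i,w_i)>4t\}.$$
For $f\in\mathcal F$ and $V:\mathcal S\to[0,1]$, let $\rho_i=V(s_{h+1}^i)-f(z_h^i)$. We say that $f$ *fits* $V$ on $\mathcal D_h^n$ if, for every $t\in\mathcal T$ and every test at scale $t$,
$$\sum_{i\le n}\big[\psi_i\rho_i-\psi_i^2(\lambda_t\rho_i^2+t)\big]\le\beta_t/\lambda_t. \tag{2}$$

> **Algorithm 1: Exploration Phase.** For $k=1,\dots,K$:
>
> 1. Associate with each sequence $(u_h,f_h)_{h\le H}$ in $\mathcal U\times\mathcal F$ the functions $Q_h=\min\{1,u_h+f_h\}$, $V_h(\cdot)=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$.
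> 2. Call the sequence a *candidate* if, for all $h$, $u_h$ is admissible and $f_h$ fits $V_{h+1}$ on $\mathcal D_h^{k-1}$. The zero sequence is always a candidate.
> 3. Choose a candidate $(u_h^k,f_h^k)_h$ whose value $V_1^k(s_1)$ is within $\theta$ of the supremum over candidates.
> 4. Run the policy $\pi^k$ that is greedy for $(Q_h^k)_h$, and store the trajectory.

> **Algorithm 2: Planning Phase.** Given $r$, set $V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Choose $f_h\in\mathcal F$ that fits $V_{h+1}$ on $\mathcal D_h^K$, or $f_h=0$ if there is none.
> 2. Set $Q_h=\min\{r_h/H+f_h,\ (H-h+1)/H\}$.
> 3. Let $\pi_h$ be greedy for $Q_h$, and set $V_h(\cdot)=\max_aQ_h(\cdot,a)$.

### 3.2 Neural Function Approximation

Only the class $\mathcal F$ changes. The NTK class lies in the radius-$R$ ball of the RKHS with feature map $z\mapsto\mathrm{act}'(\omega^\top z)z\in L^2(p_0;\mathbb R^d)$, so Section 3.1 applies to it directly. For the Barron class, $\mathcal F$ is the set of its members with values in $[0,1]$. No finite network is linearized, so no width condition arises.

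### 3.3 Theoretical Results for Single-Agent MDP

**Kernel Function Approximation.**

**Assumption 3.1.** For every $h$ and every $V:\mathcal S\to[0,1]$, we have $\mathbb P_hV\in\mathcal H$ and $\|\mathbb P_hV\|_{\mathcal H}\le R$.

This is the kernel assumption of Qiu et al. (2021), read for all functions with values in $[0,H]$ and divided by $H$. Our $R$ is their constant $R_Q$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $0<\varepsilon\le H$ and $0<\delta<1$. There is a number of episodes*
$$K=\widetilde O\left(\min\left\{\frac{R^4AH^7}{\varepsilon^4},\ \ \frac{R^2A^{3/2}H^3}{\varepsilon^2}\max_{1\le x\le H}x\,\Gamma\Big(\frac{R^2H^4}{x^2\varepsilon^2}\Big)\right\}\right) \tag{3}$$
*with the following property. Fix any reward $r^\circ$, unknown to Algorithm 1. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-suboptimal policy for $r^\circ$, and simultaneously for every reward $r$ with $r_h/H\in\mathcal F$ for all $h$.*

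The reward $r^\circ$ needs no structure, and the other rewards may be chosen after seeing the data. In (3) the information gain is evaluated at a sample size of order $\varepsilon^{-2}$ rather than at $K$, which is why the exponent becomes $2+2\gamma$. If $\Gamma(n)=\widetilde O(n^\gamma)$, the resulting bound is largest at $x=1$ for $\gamma\ge1/2$ and at $x=H$ otherwise. This gives the upper bounds in the table.

Call an algorithm *correct* for a kernel if it succeeds with probability at least $9/10$ on every instance satisfying Assumption 3.1 and for every fixed reward. Given a kernel $\ker_0$ on a set $\mathcal X$ with $\ker_0(x,x)\le1$, add one state $s_\star$ and define the *lift* of $\ker_0$ by
$$\ker((x,a),(x',a'))=\tfrac12+\tfrac12\ker_0(x,x')\mathbf 1\{a=a'\}.$$
The lift equals $1$ if both states are $s_\star$, and $0$ if exactly one is.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that the following hold whenever $|\mathcal A|\ge2$, $R\ge2$, $H\ge4$ and $0<\varepsilon\le H/1536$.*

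*(a) For some finite-rank kernel with $\ker(z,z)=1$, every correct algorithm has $K\ge cR^2AH^7/\varepsilon^4$.*

*(b) Let $n=\lfloor R^2H^4/(8\cdot384^2\varepsilon^2)\rfloor$. Let $\ker_0$ be any kernel as above with $\ker_0(x,x)\ge1/n$ for some $x$, and let $\Gamma_0$ be its information gain. For the lift of $\ker_0$ restricted to some finite subset of $\mathcal X$, every correct algorithm has*
$$K\ge\frac{cAH^3\,\Gamma_0(n)}{\varepsilon^2\log n}.$$

*(c) If also $R\ge4$, $H\ge2\log_2R$ and $\varepsilon\le1/32$, then for some finite-rank kernel every correct algorithm has $K\ge cR^4A/\varepsilon^4$.*

Part (a) matches the first term of (3) for fixed $R$, and part (c) shows that the power $R^4$ cannot be reduced. The lift is a sum of two rank-one kernels and $A$ copies of $\ker_0/2$, so its information gain is at most $A\Gamma_0(n)+\log(1+n)$. For fixed $R$ and $A$, part (b) therefore shows that (3) is optimal within a factor $\widetilde O(H)$ for the lift of every kernel. It is optimal up to logarithms when $\Gamma_0(n)$ has order $n^\gamma$ with $\gamma\ge1/2$.

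**Neural Function Approximation.**

**Assumption 3.4.** One of the two classes in Section 2.4, known to the agent, contains $\mathbb P_hV$ for every $h$ and every $V:\mathcal S\to[0,1]$.

**Theorem 3.5.** *Under Assumption 3.4, the conclusion of Theorem 3.2 holds with $K=\widetilde O(R^4AH^7/\varepsilon^4)$, independently of $d$. For the ReLU activation, $R\ge4$ and sufficiently large $d$, the lower bound of Theorem 3.3(a) holds for both classes.*

For the ReLU NTK in fixed dimension $d\ge2$, one has $\Gamma(n)=\widetilde O(n^{1-1/d})$ (Vakili et al., 2021). Substituting this in (3) gives the last row of the table.

## 4 Zero-Sum Markov Game Setting

### 4.1 Kernel and Neural Function Approximations

Exploration runs Algorithm 1 with the pair $(a,b)$ treated as one action. Planning runs Algorithm 2 with a different third step: $(\pi_h(s),\nu_h(s))$ is an equilibrium of the matrix game $Q_h(s,\cdot,\cdot)$, and $V_h(s)$ is the value of that game.

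### 4.2 Theoretical Results for Zero-Sum Markov Game

**Theorem 4.1.** *The upper bounds of Theorems 3.2 and 3.5 hold for finding an $\varepsilon$-approximate NE, with $A=|\mathcal A||\mathcal B|$.*

**Theorem 4.2.** *The lower bounds of Theorem 3.3(a), (b) and Theorem 3.5 hold for finding an $\varepsilon$-approximate NE, with $A=|\mathcal A||\mathcal B|$ and with the lift taken over action pairs.*

For fixed $R\ge2$, the minimax sample complexity of kernel games is therefore $\widetilde\Theta(|\mathcal A||\mathcal B|H^7/\varepsilon^4)$.

## 5 Theoretical Analysis

This section outlines the arguments. Complete proofs are in the appendices.

### 5.1 Proof Sketches of the Upper Bounds

If $f$ fits $V$, then $|f-\mathbb P_hV|\le u+\theta\,\mathbb V_hV$ for an admissible bonus $u$. The variance terms contribute $O(\theta)$ over a whole episode, as in the total-variance argument of Azar et al. (2017). It remains to show that admissible bonuses have average mean $O(\theta/H)$ per step.

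At scale $t$, an admissible bonus is large on at most $m_t=\widetilde O(R^2/(\theta t^3))$ past samples. Lemma B.3 shows that a set visited $m$ times in the past is visited by the next policy with probability $\widetilde O((R^2Am/K)^{1/3})$, on average over episodes. The contribution of scale $t$ is thus, up to logarithms, at most
$$t\Big(\frac{R^2A}{K}\cdot\frac{R^2}{\theta t^3}\Big)^{1/3}=\Big(\frac{R^4A}{\theta K}\Big)^{1/3}.$$
The scale cancels. The result is at most $\theta/H$ once $K\ge R^4AH^3/\theta^4$, which is of order $R^4AH^7/\varepsilon^4$.

### 5.2 Proof Sketches of the Lower Bounds

At each step the agent sees one of $M$ random states, and enters a rewarding absorbing state with probability about $1/H$. One hidden action per state raises this probability by $\Delta\approx\varepsilon/H^2$. Finding it takes about $A/(H\Delta^2)$ visits to that state. The norm bound allows $M\approx R^2/\Delta^2$ states, and the product is of order $R^2AH^7/\varepsilon^4$.

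## 6 Conclusion

For a fixed norm bound, reward-free RL with kernels or two-layer ReLU networks has minimax sample complexity $\widetilde\Theta(AH^7/\varepsilon^4)$, in both MDPs and zero-sum games. We have not determined the joint dependence on $R$ and $H$, the exact power of $H$ when $\gamma<1/2$, or whether these rates can be attained in polynomial time.

## Appendix A. Discussion of Function Space Complexity

In Appendices A and B, Assumption 3.1 or 3.4 holds, so $\mathbb P_hV\in\mathcal F$ for all $V:\mathcal S\to[0,1]$. The NTK class is included in the kernel case. The $\zeta_i$ are independent uniform signs.

**Lemma A.1.** *For all $h$, all $z_1,\dots,z_n$ and all $c\in\mathbb R^n$,*
$$\mathbb E\sup_{|V|\le1}\sum_i\zeta_ic_i\,\mathbb P_hV(z_i)\le4R\|c\|_2 .$$

*Proof.* After splitting $V$ into positive and negative parts, it suffices to bound $\mathbb E\sup_{f\in\mathcal F}|\sum_i\zeta_ic_if(z_i)|$ by $2R\|c\|_2$. In the kernel case this quantity is at most $R\,\mathbb E\|\sum_i\zeta_ic_i\ker(z_i,\cdot)\|_{\mathcal H}\le R\|c\|_2$.

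In the Barron case it is at most $R\,\mathbb E\sup_{\|\omega\|\le1}|\sum_i\zeta_ic_i\,\mathrm{act}(\omega^\top z_i)|$. Drop the terms with $c_i=0$ and apply Lemma D.2 to the maps $x\mapsto c_i\,\mathrm{act}(x/c_i)$. This gives the bound $2R\,\mathbb E\|\sum_i\zeta_ic_iz_i\|\le2R\|c\|_2$. ∎

**Lemma A.2.** *For $0<\eta\le1$ there is an $(\eta,N)$-cover of size at most $(5N/\eta)^D$. In the kernel case $D\le2\Gamma(16R^2/\eta^2)$. In the Barron case $D=O(R^2\eta^{-2}\log^3(eR/\eta))$.*

*Proof.* Fix a grid $\mathcal Y\subset[0,1]$ of at most $4/\eta$ points such that every number in $[0,1]$ is within $\eta/4$ of the grid. Consider a deterministic learner that guesses $f(z_1),f(z_2),\dots$ in turn. A *mistake* is an error larger than $\eta$. The learner updates only after a mistake, when it is told a grid label within $\eta/4$ of the truth.

Suppose it makes at most $D$ mistakes for every $f\in\mathcal F$. Each list of at most $D$ times and labels defines a predictor that simulates the learner. This predictor outputs the listed label at listed times, and the learner's guess clipped to $[0,1]$ at other times. These predictors form a cover, and there are at most $(1+4N/\eta)^D$ of them. It remains to bound $D$.

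*Kernel case.* Let $n=\lceil16R^2/\eta^2\rceil$ and $M=\lfloor2\Gamma(n)\rfloor+1$. Then $M\le n$, so $L=\lfloor n/M\rfloor\ge n/(2M)$. The learner runs kernel ridge regression on its past mistakes with ridge parameter $1/L$.

Suppose it makes $M$ mistakes, at points $x_j$ with guesses $\hat y_j$, labels $y_j$ and Gram matrix $G$. Let $\kappa_j$ be the pivots in the $LDL^\top$ factorization of $I+LG$. That factorization gives the ridge regression identity (Zhdanov and Kalnishkan, 2013)
$$\sum_{j\le M}\frac{(y_j-\hat y_j)^2}{\kappa_j}=y^\top(I+LG)^{-1}y=\min_{g\in\mathcal H}\Big\{\sum_{j\le M}(g(x_j)-y_j)^2+\frac{\|g\|_{\mathcal H}^2}L\Big\}.$$
Taking $g=f$ bounds the right side by $M\eta^2/16+2MR^2/n\le3M\eta^2/16$.

Repeating each $x_j$ exactly $L$ times shows that $\prod_j\kappa_j=\det(I+LG)\le e^{2\Gamma(n)}\le e^M$. Hence $\sum_j1/\kappa_j\ge M/e$ by the AM–GM inequality. Since $|y_j-\hat y_j|\ge3\eta/4$, the left side is at least $9M\eta^2/(16e)>3M\eta^2/16$. This is a contradiction.

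*Barron case.* Say that a class has depth at least $0$ if it is nonempty. Say that it has depth at least $j+1$ if, for some $z$ and $c$, both subclasses $\{g(z)\ge c+\eta/8\}$ and $\{g(z)\le c-\eta/8\}$ have depth at least $j$. The empty class has depth $-1$.

If $\mathcal F$ has depth at least $n\ge1$, the resulting tree shows that $\mathfrak R_n(\mathcal F)\ge\eta/8$, in the notation of Lemma D.3. The linear class $\mathcal L=\{\omega^\top z:\|\omega\|\le1\}$ satisfies $1/n\le\mathfrak R_n(\mathcal L)\le n^{-1/2}$. The lower bound comes from a constant tree and the upper bound from orthogonality of martingale differences. Both classes $\pm\mathrm{act}\circ\mathcal L$ contain zero, so Lemma D.3 gives
$$\frac\eta8\le R\big[\mathfrak R_n(\mathrm{act}\circ\mathcal L)+\mathfrak R_n(-\mathrm{act}\circ\mathcal L)\big]\le\frac{16R\,(1+4\sqrt2\log^{3/2}(en^2))}{\sqrt n}.$$
The depth of $\mathcal F$ is therefore $O(R^2\eta^{-2}\log^3(eR/\eta))$.

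The learner keeps a class $\mathcal G\ni f$, initially $\mathcal F$. At $z$ it guesses the grid point $\hat y$ that maximizes the depth of $\mathcal G_{\hat y}=\{g\in\mathcal G:|g(z)-\hat y|\le\eta/4\}$. After a mistake with label $y$, it replaces $\mathcal G$ by $\mathcal G_y$. In that case $|y-\hat y|>3\eta/4$, so $\mathcal G_y$ and $\mathcal G_{\hat y}$ are separated by more than $\eta/4$ at $z$. Since $\mathcal G_{\hat y}$ is at least as deep as $\mathcal G_y$, the depth of $\mathcal G$ exceeds that of $\mathcal G_y$. Every mistake thus reduces the depth. ∎

## Appendix B. Proofs of the Upper Bounds

We treat games, which include MDPs. Let $\ell=1+\log K$, and choose $K$ such that
$$K\ge432\,\ell\,|\mathcal T|^3R^2\max_{t\in\mathcal T}\ m_t\min\big\{A(t/t_0)^3,\ A^{3/2}(t/t_0)^2\big\}. \tag{4}$$
Since $m_t\ge32\beta_t/t$ and $\beta_t\ge1$, this implies $K\ge16/t_0$.

Let $\mu_h^k$ be the law of $z_h$ under $\pi^k$. Put $\mathcal V_{H+1}=\{0\}$. For $h\le H$, let $\mathcal V_h$ consist of the functions
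$$s\mapsto\max_{a,b}\,\min\{1,u+f\}(s,a,b)\qquad\text{and}\qquad s\mapsto\operatorname{val}\Big[\min\Big\{\bar r+f,\tfrac{H-h+1}H\Big\}(s,\cdot,\cdot)\Big].$$
Here $u\in\mathcal U$, $f\in\mathcal F$, $\bar r\in\mathcal F\cup\{r_h^\circ/H\}$, and $\operatorname{val}$ is the value of a matrix game. For the rewards covered by the theorems, these classes contain every value function that the algorithms form.

We will use the following fact repeatedly: if each argument of $U$ moves by at most $\eta$ within $[0,1]$, then $U$ moves by at most $2\eta+3\theta\eta\le3\eta$.

### B.1 Lemmas

**Lemma B.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for all $h$, $n\le K$, $t\in\mathcal T$, tests $\psi$ at scale $t$, $V\in\mathcal V_{h+1}$ and $u\in\mathcal U$. With $\xi_i=V(s_{h+1}^i)-\mathbb P_hV(z_h^i)$ and $\sigma_i^2=\mathbb V_hV(z_h^i)$,*
$$\sum_{i\le n}\big[\psi_i\xi_i-\psi_i^2(\lambda_t\xi_i^2+t)\big]\le\beta_t/\lambda_t, \tag{5}$$
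$$\sum_{i\le n}\big[-\psi_i\xi_i+\psi_i^2(2\lambda_t\xi_i^2-4\lambda_t\sigma_i^2-t)\big]\le\beta_t/\lambda_t, \tag{6}$$
$$\sum_{i\le n}\mu_h^i(u\ge6t)\le2\,\#\{i\le n:u(z_h^i)\ge5t\}+2\beta_t+1. \tag{7}$$

*Proof.* Fix $h$ and $t$. Put $\eta=t/16\ge1/K$ and $M=4K^3$. We use a ghost-sample argument.

*Step 1: ghost samples.* Generate $s_{h+1}^i$ as follows. First draw a row $x_{i1},\dots,x_{iM}$ independently from $\mathbb P_h(\cdot|z_h^i)$. Then draw a uniform index $j_i$ and set $s_{h+1}^i=x_{ij_i}$. The law of the exploration history is unchanged.

Given the whole history and the indices, the unselected points are independent with their original laws. So if $g:\mathcal S\to[0,1]$ is determined by the history, its average over row $i$ has conditional mean squared distance at most $1/M$ from $\mathbb P_hg(z_h^i)$. The distance exceeds $1/K$ with conditional probability at most $1/(4K)$.

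Suppose the history violates (5) or (6), and select a violating triple $(n,\psi,V)$ from the history. With conditional probability at least $1/2$, all row averages of $V$ and $V^2$ are within $\eta$ of their means. Assume that this happens.

*Step 2: reduction to finitely many rules.* List all points $(x_{ij},a,b)$ in order of increasing $i$. There are $4AK^4$ of them. In the formula defining $V$, replace each member of $\mathcal F$ by a predictor in $\mathcal C_t$ that tracks it on this list. Maxima, minima and game values are 1-Lipschitz in the supremum norm, so we obtain numbers $y_{ij}\in[0,1]$ with $|y_{ij}-V(x_{ij})|\le4\eta$.

There are at most $3|\mathcal C_t|^4$ such rules for producing $y$, and at most $|\mathcal C_t|^3$ tests. For a fixed rule and test, the row $(y_{ij})_j$ and the number $\psi_i$ are determined before $j_i$ is drawn.

Let $\bar y_i$ and $\tilde\sigma_i^2$ be the mean and variance of row $i$ of $y$, and let $\tilde\xi_i=y_{ij_i}-\bar y_i$. The first two moments of the row are within $5\eta$ and $9\eta$ of $\mathbb P_hV(z_h^i)$ and $\mathbb P_h(V^2)(z_h^i)$. Therefore
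$$|\tilde\xi_i-\xi_i|\le9\eta,\qquad|\tilde\xi_i^2-\xi_i^2|\le18\eta,\qquad|\tilde\sigma_i^2-\sigma_i^2|\le19\eta .$$
Put $X_i=\lambda_t\psi_i\tilde\xi_i$, and let $\mathbb E_i$ denote the average over $j_i$. Since $9\eta+(36+76)\lambda_t\eta\le16\eta=t$, the violation implies
$$\sum_{i\le n}(X_i-X_i^2)>\beta_t\qquad\text{or}\qquad\sum_{i\le n}(-X_i+2X_i^2-4\mathbb E_iX_i^2)>\beta_t. \tag{8}$$

*Step 3: supermartingales.* For a fixed rule and test, $\mathbb E_iX_i=0$ and $|X_i|\le1/16$. On this range $e^{x-x^2}\le1+x$ and $e^{-x+2x^2}\le1-x+4x^2$. The exponentials of both sums in (8) are therefore supermartingales started at $1$. By Ville's inequality, the probability that (8) holds for some rule, test and $n$ is at most $6|\mathcal C_t|^7e^{-\beta_t}$. By Step 1, (5) or (6) fails with probability at most $12|\mathcal C_t|^7e^{-\beta_t}$.

*Step 4: inequality (7).* Now generate episode $i$ by drawing $M$ independent trajectories of $\pi^i$ and selecting one uniformly, with index $j_i$. Let $z_{ij}$ be their step-$h$ points. If $(n,u)$ violates (7), then as in Step 1, with conditional probability at least $1/2$ every row average of $\mathbf 1\{u\ge6t\}$ is within $1/K$ of its mean.

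Track the three functions defining $u$ on the list $(z_{ij})$, and let $y_{ij}$ indicate that the resulting value of $U$ is at least $5.5t$. Then
$$\mathbf 1\{u(z_{ij})\ge6t\}\le y_{ij}\le\mathbf 1\{u(z_{ij})\ge5t\},$$
so the violation gives $\sum_{i\le n}(\bar y_i/2-y_{ij_i})>\beta_t$. For each of the $|\mathcal C_t|^3$ rules, $\mathbb E_ie^{-y_{ij_i}}=1-(1-e^{-1})\bar y_i\le e^{-\bar y_i/2}$. By Ville's inequality, (7) fails with probability at most $2|\mathcal C_t|^3e^{-\beta_t}$.

Summing the failure probabilities over $h$ and $t$ gives at most $\delta$. ∎

**Lemma B.2.** *On $\mathcal E$, the following hold for all $h$, $n\le K$ and $V\in\mathcal V_{h+1}$.*

*(i) The function $\mathbb P_hV$ fits $V$ on $\mathcal D_h^n$.*

*(ii) If $f\in\mathcal F$ fits $V$ on $\mathcal D_h^n$, then $u=(|f-\mathbb P_hV|-\theta\,\mathbb V_hV)_+$ is admissible on $\mathcal D_h^n$.*

*Proof.* Part (i) is (5). For (ii), note that $u=U(f,\mathbb P_hV,\mathbb P_h(V^2))\in\mathcal U$. Fix $t$, and take the test given by predictors that track these three functions on $z_h^1,\dots,z_h^n$.

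Put $e_i=(\mathbb P_hV-f)(z_h^i)$, so that $\rho_i=\xi_i+e_i$ and $\rho_i^2\le2\xi_i^2+2e_i^2$. Adding (2) and (6) gives
$$\sum_{i\le n}\big[\psi_ie_i-\psi_i^2(2\lambda_te_i^2+4\lambda_t\sigma_i^2+2t)\big]\le2\beta_t/\lambda_t. \tag{9}$$
If $\psi_i\ne0$, then $|e_i|\ge u(z_h^i)>4t-3t/16=61t/16$. Since $q_i-p_i$ is within $t/8$ of $e_i$, we get $\psi_i=\operatorname{sign}(e_i)$. Moreover $2\lambda_te_i^2\le|e_i|/8$, and $4\lambda_t\sigma_i^2\le\theta\sigma_i^2/4+t/16$ because $\sigma_i^2\le1/4$. The $i$-th summand of (9) is thus at least
$$\tfrac78\big(|e_i|-\theta\sigma_i^2\big)-\tfrac{33}{16}t=\tfrac78u(z_h^i)-\tfrac{33}{16}t\ge t .$$
Hence at most $2\beta_t/(t\lambda_t)=m_t$ indices have $\psi_i\ne0$. Every index with $u(z_h^i)\ge5t$ is among them, which proves (1). ∎

The next lemma is deterministic. It takes the place of the elliptical potential lemma.

**Lemma B.3.** *Fix $h$, and let $\mu_1,\dots,\mu_K$ be the laws of $z_h$ under any $K$ policies. If the sets $Z_k\subseteq\mathcal Z$ satisfy $\sum_{i\le k}\mu_i(Z_k)\le m$ for all $k$, then*
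$$\frac1K\sum_k\mu_k(Z_k)\le\min\Big\{\Big(\frac{144R^2A\ell m}K\Big)^{1/3},\ \Big(\frac{72R^2A^{3/2}\ell m}K\Big)^{1/2}\Big\}.$$

*Proof.* Identify each $\mu_k$ with its density relative to the product of a common dominating measure on $\mathcal S$ and counting measure on actions. Let $p_k$ be the density of its state marginal. We use the convention $0/0=0$.

*Step 1.* For a probability vector $w$, put $g_w=(\sum_kw_k\mu_k^2)^{1/2}$. We claim that
$$\int g_w\le6R\sqrt A. \tag{10}$$
Cauchy–Schwarz over the actions gives $\int g_w\le\sqrt A\int(\sum_kw_kp_k^2)^{1/2}$. For $h=1$ the last integral equals $1$. For $h\ge2$, Lemma D.1 bounds it by
$$\sqrt2\,\mathbb E\int\Big|\sum_k\zeta_k\sqrt{w_k}\,p_k\Big|=\sqrt2\,\mathbb E\sup_{|V|\le1}\sum_k\zeta_k\sqrt{w_k}\;\mathbb E_{z\sim\mu_k^-}\mathbb P_{h-1}V(z),$$
where $\mu_k^-$ is the law of $z_{h-1}$ under the $k$-th policy. Moving the inner expectations outside the supremum and applying Lemma A.1 gives the bound $4\sqrt2R\le6R$. This proves (10).

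*Step 2.* Put $\bar\mu=\max_k\mu_k$. We claim that
$$\int\bar\mu\le36R^2A^{3/2}. \tag{11}$$
We have $\int\bar\mu\le A\int\max_kp_k$, which settles $h=1$.

Let $h\ge2$. Form $g_w$ from the densities $\mu_k^-$, and choose $w$ to maximize its integral over the simplex. Write $g=g_w$ and $F=\int g$. Then $0<F\le6R\sqrt A$, by (10) at step $h-1$. Comparing $w$ with $(w+xe_k)/(1+x)$ for $x>0$, where $e_k$ is a coordinate vector, gives $\int(g^2+x(\mu_k^-)^2)^{1/2}\le(1+x/2)F$. Subtract $F$, divide by $x$ and let $x\downarrow0$. Monotone convergence yields $\int(\mu_k^-)^2/g\le F$ for every $k$.

Partition $\mathcal S$ into sets $S_k$ such that $p_k$ is maximal on $S_k$, and put $f_k=\mathbb P_{h-1}\mathbf 1_{S_k}$. By Cauchy–Schwarz,
$$\int\max_kp_k=\sum_k\int\mu_k^-f_k\le F\sum_k\Big(\int f_k^2\,\frac gF\Big)^{1/2}.$$
The $S_k$ are disjoint, so every signed sum of the $f_k$ has the form $\mathbb P_{h-1}V$ with $|V|\le1$. For any points $z_1,\dots,z_n$, Lemmas D.1 and A.1 therefore give
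$$\sum_k\Big(\frac1n\sum_if_k(z_i)^2\Big)^{1/2}\le\sqrt{\frac2n}\;\mathbb E\sum_k\Big|\sum_i\zeta_if_k(z_i)\Big|\le6R .$$
Draw the $z_i$ independently from the density $g/F$ and let $n\to\infty$. By the law of large numbers, $\int\max_kp_k\le6RF$, which proves (11).

*Step 3.* Fix a point of $\mathcal Z$, and put $D_k=\sum_{i\le k}\mu_i$ and $G=(\sum_k\mu_k^2)^{1/2}\ge\bar\mu$. The indices with $D_k\le\bar\mu$ have $\sum\mu_k\le\bar\mu$. The remaining indices have $\sum\mu_k/D_k\le1+\log K=\ell$: the first term is at most $1$, each later term is at most $\log(D_k/D_{k-1})$, and $D_K\le K\bar\mu$. Consequently
$$\sum_k\frac{\mu_k^{3/2}}{D_k^{1/2}}\le\bar\mu+G\sqrt\ell\le2G\sqrt\ell,\qquad\sum_k\frac{\mu_k^2}{D_k}\le2\ell\bar\mu .$$
By (10) with uniform weights, $\int G\le6R\sqrt{AK}$. By hypothesis, $\sum_k\int_{Z_k}D_k\le Km$. Hölder's inequality now gives
$$\sum_k\int_{Z_k}\mu_k\le\Big(\int\sum_k\frac{\mu_k^{3/2}}{D_k^{1/2}}\Big)^{2/3}(Km)^{1/3}\le\big(12R\sqrt{AK\ell}\big)^{2/3}(Km)^{1/3}.$$
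Similarly, Cauchy–Schwarz and (11) bound the same sum by $(72R^2A^{3/2}\ell)^{1/2}(Km)^{1/2}$. Dividing by $K$ finishes the proof. ∎

**Lemma B.4.** *On $\mathcal E$, fix $h$ and suppose that $u^k$ is admissible on $\mathcal D_h^{k-1}$ for every $k\le K$. Then*
$$\frac1K\sum_k\mathbb E_{\mu_h^k}u^k\le\frac{12\theta}H.$$

*Proof.* Fix $t\in\mathcal T$ and let $Z_k=\{u^k\ge6t\}$. By (7) and (1),
$$\sum_{i\le k}\mu_h^i(Z_k)\le2m_t+2\beta_t+2\le3m_t .$$
Lemma B.3 and (4) then give $\frac1K\sum_k\mu_h^k(Z_k)\le t_0/(t|\mathcal T|)$. Every number $u\in[0,1]$ satisfies $u\le6t_0+\sum_{t\in\mathcal T}6t\,\mathbf 1\{u\ge6t\}$. The average in the lemma is therefore at most $12t_0$. ∎

**Lemma B.5.** *On $\mathcal E$, let $u_h$ be admissible on $\mathcal D_h^K$ for every $h$. Define $W_{H+1}=0$ and*
$$W_h(s)=\max_{a,b}\,\min\{1,u_h+\mathbb P_hW_{h+1}\}(s,a,b).$$
*Then $W_1(s_1)\le49\theta$.*

*Proof.* A bonus that is admissible on the full data is admissible on every prefix. By Lemma B.2(i), the sequence $(u_h,\mathbb P_hW_{h+1})_h$ is thus a candidate in every episode. Hence $W_1(s_1)\le V_1^k(s_1)+\theta$ for all $k$.

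Define $g_\pm(x)=x\pm2\theta x^2$ on $[0,1]$. The slope of $g_+$ lies in $[1,1+4\theta]\subset[1,2]$, and the slope of $g_-$ lies in $[1-4\theta,1]$. For every $V:\mathcal S\to[0,1]$,
$$\mathbb P_h\,g_\pm(V)=g_\pm(\mathbb P_hV)\pm2\theta\,\mathbb V_hV. \tag{12}$$
By Lemma B.2(ii), there are bonuses $v_h^k$, admissible on $\mathcal D_h^{k-1}$, such that
$$Q_h^k\le\mathbb P_hV_{h+1}^k+u_h^k+v_h^k+\theta\,\mathbb V_hV_{h+1}^k .$$
The slope bound and (12) give $g_+(Q_h^k)\le\mathbb P_h\,g_+(V_{h+1}^k)+2(u_h^k+v_h^k)$. Since $\pi^k$ is greedy, unrolling this inequality yields
$$V_1^k(s_1)\le g_+(V_1^k(s_1))\le2\sum_h\mathbb E_{\mu_h^k}[u_h^k+v_h^k].$$
By Lemma B.4, the average of the right side over $k$ is at most $48\theta$. ∎

### B.2 Proof of Theorems 3.2 and 4.1 and the Upper Bound in Theorem 3.5

*Accuracy.* Work on $\mathcal E$, and let $r$ be any reward covered by the theorems. By Lemma B.2, Algorithm 2 finds a fitting $f_h$ at every step, and
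$$|f_h-\mathbb P_hV_{h+1}|\le u_h+\theta\,\mathbb V_hV_{h+1}$$
for some $u_h$ admissible on $\mathcal D_h^K$. Define $W_h$ from these bonuses as in Lemma B.5.

Since $r_h/H+\mathbb P_hV_{h+1}\le(H-h+1)/H$, clipping does not increase the error, so
$$|Q_h-r_h/H-\mathbb P_hV_{h+1}|\le u_h+\theta\,\mathbb V_hV_{h+1}.$$
The slope bounds for $g_\pm$ and (12) then give
$$\begin{aligned}g_+(Q_h)&\le(1+4\theta)\,r_h/H+\mathbb P_h\,g_+(V_{h+1})+2u_h,\\ g_-(Q_h)&\ge(1-4\theta)\,r_h/H+\mathbb P_h\,g_-(V_{h+1})-u_h.\end{aligned} \tag{13}$$
Let $(\pi,\nu)$ be the output and let $\pi',\nu'$ be arbitrary Markov policies. We prove by backward induction that
$$g_+(V_h)\le\frac{1+4\theta}H\,V_h^{\pi,\nu'}+2W_h,\qquad g_-(V_h)\ge\frac{1-4\theta}H\,V_h^{\pi',\nu}-W_h. \tag{14}$$
All terms vanish at $h=H+1$. Assume (14) at step $h+1$. By (13), and because $g_+\le2$ and $g_-\ge0$,
$$g_+(Q_h)-\tfrac{1+4\theta}HQ_h^{\pi,\nu'}\le2\min\{1,u_h+\mathbb P_hW_{h+1}\}\le2W_h,$$
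$$\tfrac{1-4\theta}HQ_h^{\pi',\nu}-g_-(Q_h)\le\min\{1,u_h+\mathbb P_hW_{h+1}\}\le W_h .$$
At every state, the equilibrium property gives $\mathbb E_{\pi',\nu}Q_h\le V_h\le\mathbb E_{\pi,\nu'}Q_h$. The function $g_+$ is increasing and convex, and $g_-$ is increasing and concave. Jensen's inequality therefore proves (14) at step $h$.

Finally, $g_-\le g_+$ and all true values lie in $[0,H]$. So (14) and Lemma B.5 yield
$$V_1^{\pi',\nu}(s_1,r)-V_1^{\pi,\nu'}(s_1,r)\le H\big(8\theta+3W_1(s_1)\big)\le155H\theta=\varepsilon .$$

*Number of episodes.* By the definitions of $m_t$ and $t_0$,
$$m_t(t/t_0)^3\le\frac{32H^3}{\theta^4}\,t^2\beta_t,\qquad m_t(t/t_0)^2=\frac{32H^2}{\theta^2}\min\{t/\theta,1\}\,\beta_t .$$
Up to logarithms, Lemma A.2 bounds $\beta_t$ by $R^2/t^2$ in both the kernel and the Barron case. The first expression then gives $R^4AH^7/\varepsilon^4$.

In the kernel case, the constant function $1$ has norm at most $R$. Hence $\ker(z,z)\ge R^{-2}$ and $\Gamma(R^2)\ge\frac12\log2$. By Lemma A.2 and subadditivity, $\beta_t$ is then at most $\Gamma(R^2/t^2)$ up to logarithms. Write $t=xt_0$, so that $\min\{t/\theta,1\}=\min\{x/H,1\}$. Since $\Gamma$ is nondecreasing, values $x>H$ contribute no more than $x=H$. This gives the second term of (3).

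The right side of (4) depends on $K$ only through logarithmic factors, so (4) has a solution of the stated order. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Lemmas

A *site* is a step together with a state. Consider a random instance with finitely many marked sites $j$. Each has a *special pair* $(a_j,b_j)$, uniform on $\mathcal A\times\mathcal B$ and independent of all other parameters of the instance. Assume that:

- the reward does not depend on the actions $a_j$;
- the pair $(a_j,b_j)$ affects the transitions only when it is played at site $j$, where it changes the next-state law from $P$ to $P'$ with $\mathrm{KL}(P\|P')\le\kappa$.

Let $N_j$ be the expected number of exploration visits to site $j$, averaged over the instance, when the change at site $j$ is removed. Let $\mathrm{err}$ be the average over $j$ of $1-\pi(a_j|j)$, where $\pi$ is the returned policy of the maximizing player.

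**Lemma C.1.** *If $|\mathcal A|\ge2$ and $\kappa N_j\le A/8$ for all $j$, then $\Pr(\mathrm{err}>1/8)\ge1/7$.*

*Proof.* Fix $j$ and condition on all parameters except $(a_j,b_j)$. Let $P_{ab}$ be the law of the exploration data when this pair is $(a,b)$, and let $P_0$ be the law with the change removed.

For fixed $b$, the reward does not depend on $a$. So if the planner is given data from $P_0$, the expectation of $\pi(a|j)$, averaged over $(a,b)$, is $1/|\mathcal A|$. By the chain rule, $\mathrm{KL}(P_0\|P_{ab})$ is at most $\kappa$ times the expected number of plays of $(a,b)$ at site $j$ under $P_0$. Pinsker's and Jensen's inequalities give
$$\mathbb E\,\pi(a_j|j)\le\frac12+\sqrt{\frac{\kappa N_j}{2A}}\le\frac34 .$$
Thus $\mathbb E\,\mathrm{err}\ge1/4$, and the claim follows because $\mathrm{err}\le1$. ∎

In the next lemma the parameters are those of Theorem 3.3. Put $\Delta=384\varepsilon/H^2$, so that $\Delta\le1/(4H)$ and $n=\lfloor R^2/(8\Delta^2)\rfloor\ge128$.

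**Lemma C.2.** *Suppose the $\ker_0$-Gram matrix of $x_1,\dots,x_M$ has smallest eigenvalue at least $M/n$. Then every algorithm that is correct for the lift on $\{x_1,\dots,x_M,s_\star\}$ has $K>MA/(64H\Delta^2)$.*

*Proof.* *The instance.* The initial state is $x_1$. The state $s_\star$ is absorbing and has reward $1$. From any other state, the process moves to $s_\star$ with probability $p=1/(4H)$, and otherwise to a uniformly random $x_i$.

The marked sites are the pairs $(h,x_i)$ with $2\le h\le\lfloor H/2\rfloor+1$. At a marked site $j$, the special pair raises $p$ to $p+\Delta$, and the reward is $\mathbf 1\{b\ne b_j\}$. All other rewards are zero.

*Norm bound.* Let $\phi_0$ be a feature map for $\ker_0$. The lift has features $2^{-1/2}(1,\phi_0(x)\otimes e_{ab},0)$ at $(x,a,b)$, and $(0,0,1)$ at $s_\star$. Let $V:\mathcal S\to[0,1]$. Away from $s_\star$, the function $\mathbb P_hV$ is a constant in $[0,1]$ plus a multiple, of size at most $\Delta$, of the indicator of the special pairs at step $h$.

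That indicator has at most $M$ nonzero entries. By the eigenvalue assumption, it is represented in the features $\phi_0(x)\otimes e_{ab}$ by a vector of squared norm at most $M\cdot n/M=n$. Hence
$$\|\mathbb P_hV\|_{\mathcal H}^2\le2+2\Delta^2n+1\le3+R^2/4\le R^2 .$$

*Loss.* Let $(\pi^\dagger,\nu^\dagger)$ play the special pairs. Under these policies all $x_i$ have the same value at each step. Let $G_h$ be the value of $s_\star$ minus that common value. It equals the expected number of steps, from step $h$ on, spent outside $s_\star$.

Under any policies, the process avoids $s_\star$ for the whole episode with probability at least $(1-\frac1{2H})^H\ge1/2$. So $(H-h)/2\le G_{h+1}\le H$, and $G_{h+1}\ge H/8$ at marked steps.

Up to an additive constant, the stage game at a marked site $j$ has entry $\Delta G_{h+1}\le1$ at the special pair, $0$ in the rest of column $b_j$, and $1$ in all other columns. The special pair is a saddle point, so $(\pi^\dagger,\nu^\dagger)$ is an NE. There are at least $H/3$ marked steps, and at each of them the state is uniform on the $x_i$ unless it is $s_\star$. By the performance difference identity, the equilibrium gap of any output $(\pi,\nu)$ is at least
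$$V_1^{\pi^\dagger,\nu^\dagger}(s_1,r)-V_1^{\pi,\nu^\dagger}(s_1,r)\ge\frac H3\cdot\frac12\cdot\frac{\Delta H}8\cdot\mathrm{err}=8\varepsilon\cdot\mathrm{err}.$$

*Information.* We have $N_j\le K/M$. The divergence between Bernoulli laws with means $p$ and $p+\Delta$ is at most $\Delta^2/((p+\Delta)(1-p-\Delta))\le8H\Delta^2$. If $K\le MA/(64H\Delta^2)$, Lemma C.1 shows that the gap exceeds $\varepsilon$ with probability at least $1/7$. The algorithm then fails with probability greater than $1/10$ on some fixed instance. ∎

### C.2 Proof of Theorems 3.3 and 4.2 and the Lower Bound in Theorem 3.5

*Part (a), for MDPs and games.* Take $\ker_0(x,x')=\mathbf 1\{x=x'\}$ on $M=n$ points. Lemma C.2 gives $K>nA/(64H\Delta^2)\ge cR^2AH^7/\varepsilon^4$.

*Part (b), for MDPs and games.* Choose $n$ points whose Gram matrix $G$ satisfies $\log\det(I+G)\ge\Gamma_0(n)$. Put $B=G(I+G)^{-1}$ and $D=\operatorname{tr}B$. The eigenvalues of $G$ lie in $[0,n]$, and $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ for $x\ge0$. Therefore
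$$D\ge\frac{\Gamma_0(n)}{1+\log(1+n)}.$$
If $D\ge4$, Lemma D.4 and $G\succeq B$ give $M=\lfloor D/4\rfloor$ points whose Gram matrix has smallest eigenvalue at least $D/(4n)\ge M/n$. If $D<4$, take $M=1$ and a point with $\ker_0(x,x)\ge1/n$. In both cases $M\ge D/8$, and Lemma C.2 proves the claim.

*Neural classes.* Use the instance of part (a) with norm bound $R/2$, and take its unit feature vectors as the network inputs. Then $\mathbb P_hV(z)=w^\top z$ with $\|w\|\le R/2$. This function is in the ReLU Barron class because it equals $(w^\top z)_+-(-w^\top z)_+$. It is in the ReLU NTK class with $\alpha\equiv2w$.

*Part (c).* Let $C$ be the largest power of two not exceeding $R^2/16$. Now set
$$\Delta=8\varepsilon\le\tfrac14,\qquad M=\Big\lfloor\frac{R^2}{4\Delta^2}\Big\rfloor,\qquad K_0=\frac{CMA}{128\Delta^2},\qquad L=\lceil CMK_0^2\rceil .$$
Draw, uniformly and independently, an index $i^*\in[C]$, actions $a_x$ for $x\in[M]$, and a set $G\subset[2L]$ of size $L$.

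An episode first descends a deterministic binary tree with $C$ leaves, in which one action goes left and all others go right. From leaf $i$ it moves to $(i,x)$ with $x$ uniform in $[M]$. From $(i,x)$, action $a$ leads to a uniform point of $G$ with probability $\frac12+\Delta\mathbf 1\{i=i^*,a=a_x\}$, and otherwise to a uniform point of $[2L]\setminus G$. The episode then enters a sink. The reward is $1$ on $G$ and $0$ elsewhere, and it is collected at step $\log_2C+3\le H$.

Assign orthonormal features to the $2C-2$ tree edges, to the $C$ leaves, and to the single group formed by $[2L]$ and the sink. In further coordinates, give $(i,x,a)$ the feature $2^{-1/2}(1,e_{ixa})$. For $V:\mathcal S\to[0,1]$,
$$\|\mathbb P_hV\|_{\mathcal H}^2\le(3C-1)+2+2M\Delta^2\le R^2 .$$
Mark the sites $(i^*,x)$. The suboptimality of any policy is at least $\Delta\cdot\mathrm{err}=8\varepsilon\cdot\mathrm{err}$, and we may take $\kappa=8\Delta^2$.

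Suppose $K\le K_0$. To bound $N_j$, modify the process so that points of $G$ and of its complement are drawn without replacement. This changes the law of the history by at most $K^2/L$ in total variation. After averaging over $G$, each point observed in the modified process is uniform among the unseen points of $[2L]$, whichever half it comes from. The modified history is therefore independent of $i^*$, and
$$N_j\le\frac K{CM}+\frac{K^3}L\le\frac{2K}{CM}.$$
Thus $\kappa N_j\le A/8$, and Lemma C.1 contradicts correctness. Hence $K>K_0\ge cR^4A/\varepsilon^4$. ∎

## Appendix D. Other Supporting Lemmas

**Lemma D.1** (Khintchine's inequality; Szarek, 1976). *For $c\in\mathbb R^n$, $\|c\|_2\le\sqrt2\,\mathbb E|\sum_i\zeta_ic_i|$.*

**Lemma D.2** (Ledoux and Talagrand, 1991, Theorem 4.12). *If $T\subset\mathbb R^n$ is bounded and each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, then*
$$\mathbb E\sup_{x\in T}\Big|\sum_i\zeta_i\varphi_i(x_i)\Big|\le2\,\mathbb E\sup_{x\in T}\Big|\sum_i\zeta_ix_i\Big|.$$

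**Lemma D.3** (Sequential contraction; Rakhlin et al., 2015). *Define*
$$\mathfrak R_n(\mathcal G)=\sup\ \mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i\le n}\zeta_i\,g\big(z_i(\zeta_1,\dots,\zeta_{i-1})\big),$$
*where the outer supremum is over maps $z_i:\{\pm1\}^{i-1}\to\mathcal Z$. If $\mathcal G\subseteq[-1,1]^{\mathcal Z}$, $\mathfrak R_n(\mathcal G)\ge1/n$ and $\varphi$ is 1-Lipschitz, then*
$$\mathfrak R_n(\varphi\circ\mathcal G)\le8\big(1+4\sqrt2\log^{3/2}(en^2)\big)\mathfrak R_n(\mathcal G).$$

**Lemma D.4** (Spielman and Srivastava, 2012, Theorem 2, applied to $B^{1/2}$ and the standard basis with parameter $1/2$). *Let $0\preceq B\preceq I$ be an $n\times n$ matrix with trace $D\ge4$. Then $B$ has a principal submatrix of order $\lfloor D/4\rfloor$ whose smallest eigenvalue is at least $D/(4n)$.*
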